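# A Square-Root Law for Deep Boosting under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepBoost charges each tree of an ensemble in proportion to the square root of its size. We show that this exponent is a threshold for overfitting. We study the hard-margin limit of the algorithm, which fits all $m$ training labels. The inputs are uniform in a fixed dimension $d\ge2$, the target is any measurable classifier, and labels are flipped at a constant rate.

If a tree with $j$ leaves is charged $j^a$, with $1/2<a<1$, the error stays bounded away from the Bayes error: penalizing deep trees more heavily *causes* overfitting. If it is charged $\sqrt j$, and trees have at most $m/\sqrt{\log m}$ leaves, the error converges to the Bayes error and the score converges to $\mathrm E[y\mid x]$. The same convergence holds over *all* decision trees for an explicit penalty $j^{1/2+o(1)}$ that does not depend on $m$. In this model, that gives a consistent interpolating rule with no depth limit, stopping time or regularization parameter.

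## 1. Introduction

Ensembles of decision trees are among the most accurate classifiers in use, and their standard analysis is based on margins (Schapire et al., 1998; Koltchinskii & Panchenko, 2002). That analysis degrades as the trees grow. Cortes, Mohri & Syed (2014) refined it by showing that each tree need only be charged its weight times the Rademacher complexity of its own family. Their algorithm, DeepBoost, uses this charge as a penalty. For a tree with $j$ leaves it is of order $\sqrt j$.

Their bound is sufficient for generalization, but it does not identify the right penalty, since any larger penalty satisfies it too. It also becomes vacuous once an ensemble fits a constant fraction of noisy labels. Yet boosting is often run well past that point. Wyner et al. (2017) observed that it then does better with deep trees than with shallow ones, and conjectured that averaging confines the effect of each noisy label to a small region.

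This raises two questions. Can a capacity-conscious penalty alone prevent overfitting, when every tree is available and every label is fitted? Does the square root play any special role?

We answer both positively for uniform inputs with random label noise. There is one fixed penalty, of order $j^{1/2+o(1)}$, for which the cheapest interpolating ensemble of arbitrary trees is Bayes consistent. For every power $j^a$ with $1/2<a<1$, it is inconsistent.

The reason is a critical tree size, $m/\log^{d-1}m$. A partition into boxes of a given volume can have about $\log^{d-1}m$ essentially different shapes. At the critical size, these shapes together supply about $m$ degrees of freedom. A steep penalty holds the ensemble at that size, where it can fit the noise only by making errors elsewhere. A square-root penalty lets it use many more degrees of freedom at asymptotically no extra cost. We show that the optimal ensemble then has no fluctuation left at test points.

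Section 2 states the result and compares it with earlier work. Section 3 derives it from four auxiliary results, which are proven in the appendices.

## 2. Learning guarantees for interpolating ensembles of trees

Fix $d\ge2$, $\eta\in(0,1/2)$ and a measurable $f^*\colon[0,1]^d\to\{-1,+1\}$. The input $x$ has the uniform distribution $P$. The label $y$ is $f^*(x)$, flipped independently with probability $\eta$. Thus $\mu(x)=\mathrm E[y\mid x]=(1-2\eta)f^*(x)$, and the error $R(f)=\Pr[yf(x)\le0]$ has minimum $\eta$. The sample $S=((x_i,y_i))_{i\le m}$ is i.i.d.

Let $\mathcal T_j$ be the set of decision trees with axis-aligned threshold questions, at most $j$ leaves, and leaf values in $[-1,1]$. Restricting the values to $\pm1$ would give the same ensembles. For a penalty $w$, let $\hat f$ be any measurably chosen solution of

$$\min\ \sum_t\alpha_t\,w(j_t)\quad\text{s.t.}\quad f=\sum_t\alpha_th_t,\quad \alpha_t\ge0,\quad h_t\in\mathcal T_{j_t},\quad y_if(x_i)\ge1\ \ \forall i.\tag{1}$$

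This is the hard-margin limit of DeepBoost. With the exponential or logistic loss and the penalty $\lambda\sum_t\alpha_tw(j_t)$, the limit points as $\lambda\to0$ of the minimizers, rescaled to margin one, solve (1) (Rosset et al., 2004).

We consider penalties

$$w(j)=\sqrt j\,\ell(j),\qquad \ell\colon[1,\infty)\to(0,\infty)\text{ non-decreasing},\qquad \frac{\ell(2j)}{\ell(j)}\to2^\theta,\quad 0\le\theta<\tfrac12,$$

together with either of two base classifier sets:

- **(U)** all trees, provided that $\ell(j\log^{1/3}j)/\ell(j)\to\infty$, which is automatic when $\theta>0$;
- **(C)** all trees with at most $m/\sqrt{\log m}$ leaves.

We write w.h.p. for "with probability tending to one as $m\to\infty$".

**Theorem 1.** *Under these assumptions, in both cases (U) and (C):*

*(a) If $\theta=0$, then $\int\min\{1,|\hat f-\mu|\}\,dP\to0$ and $R(\hat f)\to\eta$ in probability.*

*(b) If $\theta>0$, then there is $\delta>0$, depending only on $d,\eta,w$, such that $R(\hat f)\ge\eta+\delta$ w.h.p.*

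Part (a) with (C) covers $w(j)=\sqrt j$. Part (a) with (U) covers

$$w(j)=\sqrt j\,\exp\!\Big(\frac{\log(j+16)}{\sqrt{\log\log(j+16)}}\Big)=j^{1/2+o(1)}.$$

Here the penalty does not depend on the sample size, the dimension or the noise rate. Although $\hat f$ fits every noisy label with margin one, $(1+\hat f)/2$ consistently estimates $\Pr[y=1\mid x]$.

Some dependence of the penalty on size is necessary. With all trees and $w\equiv1$, which is ordinary margin maximization, any single interpolating tree solves (1). One such tree is the nearest-neighbor rule on the first coordinate, whose error tends to $2\eta(1-\eta)$ when $f^*$ is constant.

Classical consistency results for boosting rely on regularization or early stopping (Lugosi & Vayatis, 2004; Bartlett & Traskin, 2007). Interpolating boosting has been analyzed in high-dimensional linear models (Liang & Sur, 2022; Chinot et al., 2022; Su et al., 2026), where minimum $L_1$-norm interpolation can also fail (Barzilai & Shamir, 2026). In fixed dimension, Laplace kernel interpolation is inconsistent (Rakhlin & Zhai, 2019). Consistent interpolants have been obtained there from kernels with spikes tuned to $m$ (Haas et al., 2023) and from randomized ensembles (Wang & Scott, 2022; Arnould et al., 2023). Those methods have the spikes or the averaging built in, whereas in (1) both must come from the optimization.

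Our proof borrows two ideas. Koehler et al. (2021) match the norm of an interpolant with a complexity bound whose constant is sharp, using Gaussian inputs. Vapnik (1998) relates test behavior to the support of a dual solution by leaving one point out. Here these ideas show only that $\hat f$ is essentially *bounded* at test points. A rigidity theorem, Theorem 5 below, turns boundedness into convergence.

## 3. Analysis

Constants $C,c>0$ do not depend on $m$ and may change from line to line. Norms of functions refer to $P$ unless another measure is named, and distances to subspaces are in $L_2(P)$. We write $P_m$ for the empirical measure, $\langle v,f\rangle=\sum_iv_if(x_i)$, and $[z]_T$ for $z$ clipped to $[-T,T]$. The residuals $u_i=y_i-\mu(x_i)$ satisfy

$$y_iu_i=|u_i|\ge2\eta,\qquad \mathrm E[u_i^2\mid x_i]=\mathrm E|u_i|=\sigma^2:=4\eta(1-\eta).$$

### 3.1. Optimization problem

Define

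$$s_*=\frac m{\log^{d-1}m},\qquad \bar s=\frac m{\sqrt{\log m}},\qquad \rho(j)=\frac{\ell(j)}{\ell(s_*)},\qquad \omega(j)=\sqrt{j/m}\;\rho(j).$$

In case (C), set $\rho(j)=\infty$ for $j>\bar s$. In both cases $\inf_{j>\bar s}\rho(j)\to\infty$. Fix $\theta<\theta'<\beta<1/p<1/2$. The assumptions on $\ell$ give, for all permitted $j$,

$$c\min\{1,j/s_*\}^{\theta'}\le\rho(j)\le C\max\{1,j/s_*\}^{\theta'}.\tag2$$

Replacing $w$ by $\omega$ does not change the solutions of (1). Let OPT be the resulting optimal value, and let $\mathcal K_B$ be the set of ensembles with $\sum_t\alpha_t\omega(j_t)\le B$.

On the sample, (1) is a finite linear program. It is almost surely feasible, because three leaves suffice to isolate a point. By duality,

$$\mathrm{OPT}=\max\Big\{\tfrac1m\langle v,y\rangle: v\in\mathcal D,\ v_iy_i\ge0\ \forall i\Big\},\qquad \mathcal D=\{v:|\langle v,h\rangle|\le m\,\omega(j)\ \ \forall j,\ \forall h\in\mathcal T_j\}.$$

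Let $W$ be Gaussian white noise on the cube and $a_j=\mathrm E\sup_{h\in\mathcal T_j}W(h)$. Lemma 6 and Dudley's bound give $a_j\le C\sqrt j$. Placing trees in $n$ equal slabs gives $a_{nj}\ge\sqrt n\,a_j$. Since $a_j$ is non-decreasing,

$$c_*:=\lim_ja_j/\sqrt j=\sup_ja_j/\sqrt j\in(0,\infty).$$

### 3.2. Main tools

The first result is of Dvoretzky type. It shows that trees near the critical size can interpolate at bounded cost. When $\theta=0$, it also gives the sharp constant.

**Proposition 2.** *(i) There are $q>1$ and $C$ such that, w.h.p., every $v\in\mathcal D$ satisfies $\#\{i:|v_i|\ge t\}\le Cmt^{-q}$ for all $t>0$.*

*(ii) Let $\theta=0$ and fix $b,\epsilon>0$. W.h.p., every $v\in\mathcal D$ satisfies $\sum_{i:|v_i|\le b}v_i^2\le(c_*^{-2}+\epsilon)m$.*

Let $V_J$ be the span of the indicators of dyadic boxes of volume at least $2^{-J}$. Its dimension is at most $C2^JJ^{d-1}$. For a set $\mathcal J$ of sizes, let $\mathcal K_B(\mathcal J)$ consist of the ensembles in $\mathcal K_B$ with all $j_t\in\mathcal J$, and put

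$$b_{\mathcal J}(t)=B\sup_{j\in\mathcal J}\frac{\min\{1,(tj/s_*)^\beta\}}{\rho(j)}.$$

We omit $\mathcal J$ when it contains all sizes. By (2), $b(t)\le C\sqrt t$ for $t\ge1$.

**Lemma 3.** *Fix $B$, and suppose that $b_{\mathcal J}(t)\le a\sqrt t$ for all $t\ge1$. Let $s_*/m\le t\le1$, $J=\lceil\log_2(s_*/t)\rceil$ and $r,r'\ge1/m$. Then $\mathcal K_B(\mathcal J)$ has a deterministic partition into at most*

$$\exp\Big(Cm\Big(\frac ar+\frac{a^2}{r^2}+\frac{b_{\mathcal J}(t)^2}{r'^2}\Big)+C\log m\Big)$$

*cells, such that the differences $e$ of two members of a common cell satisfy*

$$\|e\|_p\le r,\qquad \operatorname{dist}(e,V_J)\le r',\qquad \mathrm E\sup_eP_m|e|\le C\Big(\frac{r+r'}{\sqrt t}+b_{\mathcal J}(t)\Big).$$

For $N\in\{m,2m\}$ and $\tau\le3$, call a random vector $\xi\in[-3,3]^N$ a *$\tau$-noise* if it is centered, consists of independent groups of at most two entries, and has covariance at most $(m/N)\tau^2I$.

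**Proposition 4.** *Let $\theta=0$ and fix $B,\epsilon>0$. There are $T\ge1$ and $c>0$ such that, w.h.p., the empirical measure $\nu$ of $N$ uniform points has the following property. For every $\tau$-noise $\xi$ on these points, with probability at least $1-e^{-cm}$ over $\xi$,*

$$\tfrac1m\langle\xi,[f]_T\rangle\le c_*\tau B+\epsilon\big(1+\nu|[f]_T|\big)\qquad\text{for all }f\in\mathcal K_B.$$

The last result says that bounded functions use very few of the dimensions of $V_J$. It is analogous to the junta theorem for bounded functions of Dinur et al. (2007).

**Theorem 5.** *Let $J\to\infty$ and $\delta\to0$. The set $\{g:|g|\le1,\ \operatorname{dist}(g,V_J)\le\delta\}$ can be partitioned into $\exp(2^J(\log J)^{O(1)})$ classes whose $L_2$ diameters tend to zero uniformly.*

### 3.3. Steeper penalties

*Proof of Theorem 1(b).* By Proposition 2(i), w.h.p. $\mathrm{OPT}\le\sup_{v\in\mathcal D}\|v\|_1/m\le B$ for a constant $B$.

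Let $A$ be a power of two. Splitting the sizes at $As_*$ and using (2) gives

$$\limsup_m b(t)\le C(At)^\beta+BA^{-\theta}.$$

Since $\theta>0$, this can be made arbitrarily small. Apply Lemma 3 with a small fixed $t$, and then with small fixed $r=r'$. We obtain at most $e^{C_0m}$ cells with $\mathrm E\sup_eP_m|e|\le\eta/8$. By McDiarmid's inequality, w.h.p.

$$\sup_eP_m\min\{|e|,1\}\le\eta/4.\tag3$$

Call $f$ *accurate* if $P(f^*f\le0)\le\delta_0$. Choose one accurate representative $f'$ in every cell that has one. The probability that some representative has $f^*f'\le0$ at $\eta m/4$ or more sample points is at most $e^{C_0m}2^m\delta_0^{\eta m/4}$. Fix $\delta_0$ so that this tends to zero.

Suppose that $\hat f$ is accurate, and let $f'$ represent its cell. At the $(\eta+o(1))m$ points with flipped labels, $f^*\hat f\le-1$. Hence $|\hat f-f'|\ge1$ at no fewer than $(3\eta/4-o(1))m$ points, contradicting (3). Thus, w.h.p., $R(\hat f)\ge\eta+(1-2\eta)\delta_0$. ∎

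### 3.4. Square-root penalties

*Proof of Theorem 1(a).* All limits of random quantities are in probability.

**Step 1: optimal dual vectors have almost full support.** By Proposition 2(i), the entries of $v\in\mathcal D$ exceeding $b$ in absolute value contribute at most $Cb^{1-q}$ to $\|v\|_1/m$. For a fixed tree $g\in\mathcal T_j$, we have $|\langle v,g\rangle|/m\le\omega(j)\to0$. Since trees approximate $\mu$ in $L_1$, it follows that $\langle v,\mu\rangle/m\to0$ uniformly on $\mathcal D$. Proposition 2(ii) and the Cauchy–Schwarz inequality then give, uniformly on $\mathcal D$,

$$\frac1m\langle v,y\rangle\le\frac1{c_*}\Big(\frac1m\sum_{i:v_i\ne0}u_i^2\Big)^{1/2}+o(1).\tag4$$

In particular, $\mathrm{OPT}\le\sigma/c_*+o(1)$.

Conversely, apply Proposition 4 with $N=m$, $\xi=u$ and $\epsilon<\eta$. If $f\in\mathcal K_B$ is feasible, then $F=[f]_T$ satisfies $y_iF(x_i)\ge1$, so

$$P_m|u|-\epsilon\le P_m\big[(|u|-\epsilon)|F|\big]\le c_*\sigma B+\epsilon.$$

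For fixed $B<\sigma/c_*$ and small $\epsilon$, this fails w.h.p. Therefore $\mathrm{OPT}\to\sigma/c_*$. Since $|u_i|\ge2\eta$, inequality (4) shows that every optimal dual vector has $o(m)$ zero entries.

**Step 2: the score is essentially bounded.** Add an independent example $(x,y)$, keeping the base set unchanged. Step 1 applies to the enlarged sample, since none of our estimates is affected by changing the size limit by a factor $1+o(1)$.

If $y\hat f(x)>1$, then $\hat f$ is also optimal for the enlarged sample. By complementary slackness, all its optimal dual vectors vanish at the new index. Only an $o(1)$ fraction of the indices have this property. Exchangeability therefore gives $\Pr[y\hat f(x)>1]\to0$.

Both labels have conditional probability at least $\eta$. Hence there is a deterministic $\delta_m\to0$ such that, w.h.p.,

$$\hat f\in\mathcal F:=\{f\in\mathcal K_{\sigma/c_*+1}:P(|f|>1)\le\delta_m\}.$$

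**Step 3: $\mathcal F$ has entropy $o(m)$.** Apply Lemma 3 with $s_*/t=m/\log^{1/4}m$. Then $b(t)\to0$, by (2) for $j\le\bar s$ and because $\rho(j)\to\infty$ for $j>\bar s$. Let $r\to\infty$ and $r'\to0$ sufficiently slowly. There are then $e^{o(m)}$ cells.

If $f,f'\in\mathcal F$ share a cell, then $e=f-f'$ satisfies, by Hölder's inequality,

$$\|e-[e]_2\|_2\le r(2\delta_m)^{1/2-1/p}\to0.$$

Thus $[e]_2/2$ is bounded by one and at distance $o(1)$ from $V_J$. Fix one $f'$ in each cell meeting $\mathcal F$, and apply Theorem 5. Since $2^J(\log J)^{O(1)}=o(m)$, we obtain a deterministic set $\Psi$ of $e^{o(m)}$ functions that approximates all of $\mathcal F$ within $o(1)$ in $L_2$.

**Step 4: identification of the limit.** Draw independent uniform points $x'_1,\dots,x'_m$ and fix $0<\gamma<\eta$. For $\psi\in\Psi$, let $\varphi=\operatorname{sgn}(\mu-[\psi]_1)$. Define $\xi$ to be $u_i+\gamma\varphi(x_i)$ at $x_i$, and $-\gamma\varphi(x'_i)$ at $x'_i$.

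Condition on the unordered pairs $\{x_i,x'_i\}$. Then $\xi$ is centered, with independent pairs of entries. Against values $(g_1,g_2)$, a pair has variance at most $(\sigma^2/2+2\gamma^2)(g_1^2+g_2^2)$. So $\xi$ is a $\tau$-noise with $\tau^2=\sigma^2+4\gamma^2$.

Apply Proposition 4 with $\epsilon<\eta$ and $B=\sigma/c_*+\epsilon$, and take a union bound over $\Psi$. Hoeffding's inequality also gives $P_m[\varphi y]-P[\varphi\mu]\to0$ uniformly over $\Psi$.

Now choose $\psi$, as a function of $S$, to approximate $\hat f$. Put $F=[\hat f]_T$ and $X=P_m|F|-1\ge0$. The $x_i'$ are independent of $(\hat f,\varphi)$, so Step 2 yields

$$\tfrac1m\langle\xi,F\rangle\ge\sigma^2+\gamma\|\mu-[\hat f]_1\|_1+(2\eta-\gamma)X-o(1),\qquad \nu|F|\le1+X+o(1).$$

On the other hand, $c_*\tau B\le\sigma^2+2\gamma^2+C\epsilon$. Since $2\eta-\gamma>\epsilon$, we conclude that

$$\|\mu-[\hat f]_1\|_1\le2\gamma+C\epsilon/\gamma+o(1).$$

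Let $\epsilon\to0$ and then $\gamma\to0$. Both claims follow, because $|\mu|=1-2\eta\in(0,1)$. ∎

## 4. Conclusion

We showed that, for uniform inputs with random label noise, the square root in the DeepBoost penalty separates consistent from inconsistent interpolation among exponents in $[1/2,1)$. The exponent was first derived from a generalization bound. It remains decisive in a regime where that bound is vacuous.

The results concern exact solutions of (1). They give no convergence rate and do not analyze greedy tree search. We have not treated exponents in $(0,1/2)$ or at least $1$, the plain penalty $\sqrt j$ without a size limit, or noise rates that vary with $x$.

## References

Arnould, L., Boyer, C., and Scornet, E. Is interpolation benign for random forest regression? In *AISTATS*, 2023.

Bartlett, P. and Traskin, M. AdaBoost is consistent. *JMLR*, 8, 2007.

Barzilai, D. and Shamir, O. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

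Carl, B., Kyrezi, I., and Pajor, A. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 60, 1999.

Chatterjee, S. A simple invariance theorem. arXiv:math/0508213, 2005.

Chinot, G., Kuchelmeister, F., Löffler, M., and van de Geer, S. AdaBoost and robust one-bit compressed sensing. *Math. Stat. Learn.*, 5, 2022.

Cortes, C., Mohri, M., and Syed, U. Deep boosting. In *ICML*, 2014.

Dinur, I., Friedgut, E., Kindler, G., and O'Donnell, R. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.*, 160, 2007.

Giné, E. and Koltchinskii, V. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34, 2006.

Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*, 2023.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

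Koehler, F., Zhou, L., Sutherland, D., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. In *NeurIPS*, 2021.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 30, 2002.

Liang, T. and Sur, P. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.*, 50, 2022.

Lugosi, G. and Vayatis, N. On the Bayes-risk consistency of regularized boosting methods. *Ann. Statist.*, 32, 2004.

Rakhlin, A. and Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *COLT*, 2019.

Rosset, S., Zhu, J., and Hastie, T. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 5, 2004.

Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin. *Ann. Statist.*, 26, 1998.

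Su, Y., Li, J., and Liu, Y. When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314, 2026.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.

Wang, Y. and Scott, C. Consistent interpolating ensembles via the manifold-Hilbert kernel. In *NeurIPS*, 2022.

Wyner, A., Olson, M., Bleich, J., and Mease, D. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR*, 18, 2017.

## A. Covering numbers

### A.1. Standard tools

We write $\mathfrak R_m$ for Rademacher complexity. We use symmetrization, contraction, and the inequalities of Dudley, Sudakov–Fernique, Anderson and Doob, together with the following facts.

**(F1)** A convex $\Lambda$-Lipschitz function $Z$ of independent vectors of norm $O(1)$ satisfies $\Pr[|Z-\mathrm EZ|>z]\le Ce^{-cz^2/\Lambda^2}$ (Talagrand, 1995).

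**(F2)** Consider a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $H$, whose expectation has norm at most $M$. For $z\ge e$, its norm exceeds $zM$ with probability at most $D(e/z)^{zM/H}$ (Tropp, 2012).

**(F3)** Suppose that a class bounded by $2$ has $L_2(\nu)$ covering numbers at most $(A/\epsilon)^n$ for all $\nu$ and $\epsilon\le1$, where $A\ge e$. If its $L_2(P)$ norms are $O(\delta)$, with $\delta\le1$, then $\mathfrak R_m\le C\big(\delta\sqrt{n\log(A/\delta)/m}+n\log(A/\delta)/m\big)$ (Giné & Koltchinskii, 2006).

**(F4)** For an integer $L\ge1$, at most $(2e(1+D/L))^L$ vectors in $\mathbb Z^D$ have $\ell_1$ norm at most $L$.

### A.2. Single trees

**Lemma 6.** *(i) For every probability measure $\nu$ and $\delta\le1$, $\mathcal T_j$ has a $\delta$-net in $L_p(\nu)$ of log-size at most $Cj\log(2/\delta)$.*

*(ii) Fix $\kappa\in(0,1)$. Every $h\in\mathcal T_j$ agrees with some $\tilde h\in V_J$, $|\tilde h|\le1$, outside a set of volume $C(j2^{-J})^{1-\kappa}$.*

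*Proof.* (i) Number the leaves from left to right. On $n$ given points, the map from points to leaves is determined by the shape of the tree, the split coordinates, and the number of points in each leaf. There are thus at most $(4d)^j\binom{n+j}j$ such maps.

If $M$ leaf maps pairwise disagree on measure greater than $\delta$, then $n=\lceil2\log M/\delta\rceil$ random points distinguish all of them with positive probability. Hence $\log M\le Cj\log(2/\delta)$. Apply this at scale $(\delta/4)^p$ and round the leaf values.

(ii) An interval is a disjoint union of dyadic intervals, at most two of each length. A leaf $R$ is therefore a disjoint union of dyadic boxes $Q$ with $\sum|Q|^\kappa\le C|R|^\kappa$. Delete those of volume less than $2^{-J}$. The total deleted volume is at most $C2^{-J(1-\kappa)}\sum_R|R|^\kappa\le C(j2^{-J})^{1-\kappa}$. ∎

Let $\varepsilon_i$ be random signs. Dudley's bound, with a sub-Gaussian union bound over $j$, gives for any points and any $z\in\mathbb R^m$

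$$\mathrm E\sup_{j}\sup_{h\in\mathcal T_j}j^{-1/2}\Big|\sum_i\varepsilon_iz_ih(x_i)\Big|\le C\|z\|_2.\tag5$$

### A.3. Proof of Lemma 3

We first show that, for every $t\ge s_*/m$, we have $\mathcal K_B(\mathcal J)\subset V+\mathcal R$, where

$$\dim V\le Cm/t,\qquad \mathfrak R_m(\mathcal R)\le Cb,\qquad \log\mathcal N(\mathcal R,r,L_p)\le C(1+b^2m/r^2).\tag6$$

Here $b=b_{\mathcal J}(t)$ and $\mathcal N$ denotes covering numbers. We take $V=V_J$ with $J=\lceil\log_2(s_*/t)\rceil$ if $t<s_*$, and $V=\{0\}$ otherwise.

**Decomposition.** Round the sizes up to powers of two. Fix $\beta'\in(\beta,1/p)$, and set

$$\delta_j=\min\{1,(tj/s_*)^{\beta'}\},\qquad \chi_j=\min\{1,(tj/s_*)^\beta\}\sqrt{j/m}.$$

If $j\ge s_*/t$, let $\mathcal Q_j=\mathcal T_j$. Otherwise, approximate each $h\in\mathcal T_j$ by an element $h'$ of a $\delta_j$-net. Let $\mathcal Q_j$ consist of the differences $h-\widetilde{h'}$, using Lemma 6(ii) with $1-\kappa=p\beta'$.

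The members of $\mathcal Q_j$ have $L_p$ norm $O(\delta_j)$. For every measure, the entropy of $\mathcal Q_j$ at scale $\epsilon$ is at most $Cj\log(2/(\epsilon\delta_j))$. We can take $\mathcal R=Cb\operatorname{conv}(\{0\}\cup\bigcup_j\mathcal Q_j/\chi_j)$.

**Rademacher complexity.** For $j<s_*/t$ we have $\sqrt{j/m}\le\delta_j$. Then (F3) gives $\mathfrak R_m(\mathcal Q_j)\le C\delta_j\log(2/\delta_j)\sqrt{j/m}$. After division by $\chi_j$, these bounds have a bounded sum. The larger sizes are handled together by (5).

**Entropy.** We use a multiscale form of Maurey's sampling argument, as in Carl et al. (1999). Chain $\mathcal Q_j$ along nets of radii $\delta_j2^{-i}$, $i\ge0$. A link $g$ at step $i$ has norm at most $a_g=C\delta_j2^{-i}$. Assign it the length $L_g=Cj(i+\log(2/\delta_j))$, with $C$ large enough that $\sum_ge^{-L_g}\le1/2$.

Up to an arbitrarily small error, each member of $\mathcal R$ is a finite sum $\sum_g\lambda_gg$ with $\lambda_g\ge0$ and

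$$\sum_g\lambda_ga_g\sqrt{L_g}\le A:=Cb\sqrt m.$$

Put $q_g=z\sqrt{L_g}/a_g$, and let $n_g$ be independent Poisson variables with means $\lambda_g/q_g$. Since $L_p$ has type 2,

$$\mathrm E\Big\|\sum_g(q_gn_g-\lambda_g)g\Big\|_p^2\le CzA,\qquad \mathrm E\sum_gn_gL_g\le A/z.$$

Some realization meets both bounds up to a factor of three. The number of integer families with $\sum_g n_gL_g\le3A/z$ is at most $e^{3A/z}\prod_g(1-e^{-L_g})^{-1}\le2e^{3A/z}$. Taking $z=cr^2/A$ proves (6).

With $\mathcal Q_j=\mathcal T_j$ for all $j$, the same argument applies to any probability measure $\nu$:

$$\log\mathcal N\Big(\Big\{\sum_t\alpha_th_t:\sum_t\alpha_t\sqrt{j_t/m}\le B\Big\},\,r,\,L_p(\nu)\Big)\le C(1+B^2m/r^2).\tag7$$

**The partition.** Consider the part of $\mathcal K_B(\mathcal J)$ in an $L_p$ ball of radius $z$. By (6) and a volume bound in $V$, for any $t'\ge1$ it is covered by $\exp(C(1+m/t'+a^2t'm/z^2))$ balls of radius $z/2$. Choose $t'=\max\{1,z/a\}$. All members of $\mathcal K_B$ are bounded by $Cm$, so iterating down to radius $r/2$ costs entropy $Cm(a/r+a^2/r^2)+C\log m$.

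For the given $t$, fix a decomposition in $V+\mathcal R$ of each function. Refine the partition by an $r'/2$-cover of the $\mathcal R$ components. A difference within a cell is then $e=g+g'$, where

$$g\in V,\quad\|g\|_2\le r+r',\qquad g'\in\mathcal R-\mathcal R,\quad\|g'\|_p\le r'.$$

Symmetrization and contraction give $\mathrm E\sup P_m|g|\le(r+r')(1+C\sqrt{\dim V/m})$ and $\mathrm E\sup P_m|g'|\le r'+Cb$. ∎

## B. Proof of Proposition 2

Define the seminorm

$$N_s(v)=\max_{j\le s}\sup_{h\in\mathcal T_j}\langle v,h\rangle/\sqrt{jm}.$$

For $v\in\mathcal D$ and $s\le\bar s$, we have $N_s(v)\le\rho(s)$. We will bound $N_s$ from below, using two observations.

First, round the entries of $v$ independently and without bias to adjacent multiples of $\tau$. The result $v'$ has $\mathrm E\|v'\|_1=\|v\|_1$ and, by (5),

$$\mathrm E\,N_s(v'-v)\le C\min\{\tau,\sqrt{\tau\|v\|_1/m}\}.\tag8$$

Second, take $n$ boxes of a common grid, place a tree in each, and put zero elsewhere. The result is a tree with at most $2dn$ additional leaves. Indeed, grid hyperplanes separate the boxes, and $2d$ further cuts isolate each one.

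### B.1. Levels and blocks

Let $K=\log m$, fix an integer $g\ge1$, and let $L$ be an integer with $K^{2/3}\le L\le K/(2d)$. Choose $J$ so that $k=m2^{-J}\in[L^{d-1},2L^{d-1})$.

A *level* is a multiple $a$ of $g$ in $[0,K/(2d)]$. Its *shapes* are the vectors $\mathbf r$ with

$$r_1=a,\qquad r_l-a\in g\mathbb Z\cap[0,L]\quad(1<l<d),\qquad \textstyle\sum_lr_l=J.$$

There are $\Theta(K)$ levels, each with $M=\Theta(L^{d-2})$ shapes. A *block* of shape $\mathbf r$ is a dyadic box with sides $2^{-r_l}$. Each block of level $a$ lies in a *superblock*, a dyadic box of shape $(a,\dots,a,J-(d-1)a-(d-2)L)$.

Let $\mathcal W_R$ be the space of functions that are supported on the block $R$, are constant on its $2^{gd}$ equal subcells, and have zero mean along every coordinate. These spaces are orthogonal for distinct blocks of a level.

Let $x^\zeta$ denote $x$ with binary digits $a+1,\dots,a+g$ of its first coordinate replaced by $\zeta\in\{0,1\}^g$. Call a block *good* if it contains at most $2k$ sample points and

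$$\sum_i\sum_\zeta F(x_i^\zeta)^2\le C_1m\|F\|_2^2\tag9$$

for all $F$ in the sum of the spaces $\mathcal W_R$ within its superblock.

That sum has dimension $e^{O(L)}$, and an orthonormal basis of it satisfies $\sum_\phi\phi(x)^2\le CM2^J\le Cm/L$. By (F2), for a large constant $C_1$, (9) fails with probability at most $e^{-L}$. A block has more than $2k$ points with probability at most $e^{-k/3}$. The Cauchy–Schwarz and Markov inequalities now show that, w.h.p., for all $L$ and all shapes,

$$\text{the blocks that are not good contain at most }mK^{-2d}\text{ sample points.}\tag{10}$$

Fix a deterministic vector $v'$ and an index set $I$ on which $|v'_i|=O(1)$. Let $\mathcal G_a$ reveal all the inputs, except the digits beyond position $a$ of the first coordinates of the points in $I$. Goodness at level $a$ is $\mathcal G_a$-measurable.

Let $Z_a=\max_F\langle v',F\rangle$, where $F$ ranges over a $\mathcal G_a$-measurable finite subset of $\bigoplus_{R\text{ good}}\mathcal W_R$ with $\|F\|_2\le\Lambda$. Then $Z_a$ is $\mathcal G_{a+g}$-measurable. It is a convex function of the indicator vectors of the new digit strings, and it is $C\Lambda\sqrt m$-Lipschitz by (9).

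Say that level $a$ *fails* if $Z_a<\mathrm E[Z_a\mid\mathcal G_a]-z$. By (F1) and successive conditioning,

$$\Pr[\text{at least half of the levels fail}]\le C^K\exp\big(-cKz^2/(\Lambda^2m)\big).\tag{11}$$

### B.2. Proof of part (i)

Take $g=1$, $\kappa=1/(20d)$ and $1/q=1-\kappa$. For $v\in\mathcal D\setminus\{0\}$, choose $t$ maximizing $t\delta^{1/q}$, where $\delta=\#\{i:|v_i|\ge t\}/m$. We must bound this maximum. Put $\bar v=v/t$. Maximality gives

$$\#\{i:|\bar v_i|\ge z\}\le\delta mz^{-q},\qquad \|\bar v\|_1\le C\delta^{1-\kappa}m.$$

It suffices to show that

$$N_s(\bar v)\ge c\,\delta^{1/2+\kappa}\quad\text{for some }s\le\min\{\bar s,Cs_*\delta^{-1/4}\}.\tag{12}$$

Indeed, (2) then gives $t\delta^{1/2+\kappa}\le C\rho(s)\le C\delta^{-1/8}$, and so $t\delta^{1-\kappa}\le C$.

If $\delta m\le s_*$, isolate the $\delta m$ largest entries by thin slabs. This uses at most $3\delta m$ leaves and gives $N_{3s_*}(\bar v)\ge\sqrt{\delta/3}$.

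Otherwise, round $\bar v$ with $\tau=c_0\delta^{3\kappa}$, where $c_0\le1/4$. By (8), some outcome $v'$ satisfies

$$\|v'\|_1\le C\delta^{1-\kappa}m,\qquad N_{\bar s}(v'-\bar v)\le C\sqrt{c_0}\,\delta^{1/2+\kappa}.$$

The set $I=\{i:1/2\le|v'_i|\le5\}$ has between $3\delta m/4$ and $16\delta m$ elements. By (F4), for each $\delta$ there are at most $\exp(C(c_0)\delta^{1-5\kappa}m)$ such vectors $v'$.

Take $L=\lfloor c_1\delta^{5\kappa}K\rfloor$. This exceeds $K^{2/3}$ for large $m$, since $\delta\ge K^{-(d-1)}$. Let $h_R\in\mathcal W_R$ be the $\pm1$-valued product Haar function of $R$, and let $n_R$ count the points of $I$ in $R$. Summing over the good blocks of level $a$, set

$$Z_a=\sum_{R}\sqrt{n_R}\,|\langle v',h_R\rangle|.$$

Here $\Lambda^2\le16M\delta k$. On the event (10), Khintchine's inequality gives $\mathrm E[Z_a\mid\mathcal G_a]\ge cM\delta m$. The points outside $I$ contribute a fixed shift, which cannot decrease this expectation.

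Let $z$ be half of this lower bound. Then (11) is at most $C^K\exp(-c\delta mK/L)$. For $c_1$ small in terms of $c_0$, this permits a union bound over all $\delta$ and $v'$. Hence, w.h.p., each $v'$ has a single shape whose good blocks satisfy

$$\sum_R\sqrt{n_R}\,|\langle v',h_R\rangle|\ge c\delta m.$$

Put $s=C2^J$, which meets the size requirement in (12). Any $n$ blocks of this shape satisfy $\sum_R|\langle v',h_R\rangle|\le C\sqrt{nm}\,N_s(v')$. Apply this to the sets $\{R:n_R>z^2\}$ and integrate:

$$c\delta m\le C\sqrt m\,N_s(v')\int_0^{\sqrt{2k}}\min\{2^{J/2},4\sqrt{\delta m}/z\}\,dz\le Cm\sqrt\delta\,\log(2/\delta)\,N_s(v').$$

These constants do not depend on $c_0$ or $c_1$. For small $c_0$, subtracting the rounding error gives (12). ∎

### B.3. Proof of part (ii)

It suffices to obtain the bound $(c_*^{-2}+O(\epsilon))m$ for small $\epsilon$. Let $H=\lceil2(b+1)^2/\epsilon\rceil$.

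**Dictionaries.** Take $j_0$ large. For each $t\le H$, choose a finite symmetric family in $\mathcal T_{tj_0}$, with dyadic thresholds, on which $\mathrm E\max W\ge(c_*-\epsilon)\sqrt{tj_0}$.

Let $G$ be a large power of two and $n_0=G^dj_0$. Place freely chosen members of the family in the $G^d$ cubes of a regular grid. The resulting trees have at most $tn_0$ leaves, and their expected maximum is at least $(c_*-\epsilon)\sqrt{tn_0}$.

Center each of these trees along every coordinate, and call the resulting family $\mathcal A_t$. Centering adds $2^d-1$ signed averages of slices, and each slice is a tree with at most $tn_0/G$ leaves. For large $G$, therefore,

$$\mathrm E\max_{F\in\mathcal A_t}W(F)\ge(c_*-2\epsilon)\sqrt{tn_0}.\tag{13}$$

Choose $g$ so that these families, rescaled to a block $R$, lie in $\mathcal W_R$. Take $F_R\in\mathcal A_{t_R}$ in distinct blocks of one shape. Assembling the trees and the slices separately gives, for large $G$ and $s=(n_0+2d)H2^J$,

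$$\Big\langle v',\sum_RF_R\Big\rangle\le(1+\epsilon)N_s(v')\Big(mn_0\sum_Rt_R\Big)^{1/2}.\tag{14}$$

Take $L=\lfloor c_1K\rfloor$, with $c_1$ chosen below. Then $s=O(s_*)$, so $\rho(s)\le1+o(1)$.

**Energies.** Given $v\in\mathcal D$, let $I=\{i:|v_i|\le b\}$ and round with $\tau=\epsilon$. Some outcome has $N_s(v')\le1+C\epsilon$. By part (i) and (F4), the pair $(v',I)$ lies in a deterministic set of size $e^{C_2m}$, with $C_2$ independent of $c_1$. It remains to bound the total mass $U$ of the measure

$$\pi=\frac1m\sum_{i\in I}v_i'^2\,\delta_{x_i}.$$

Let $\mathsf E_{\mathbf r}\pi$ be its histogram density on the blocks of shape $\mathbf r$, with value $e_R$ on $R$. Good blocks have $e_R\le2(b+1)^2$. Put $\mathbf r^+=\mathbf r+(0,g,\dots,g)$. Call $R$ *flat* if $|\mathsf E_{\mathbf r^+}\pi-e_R|\le(\log K)^{-1/8}$ on $R$. This property is $\mathcal G_a$-measurable.

**Most blocks are flat.** Refining one coordinate at a time writes $\mathsf E_{\mathbf r^+}-\mathsf E_{\mathbf r}$ as a sum of orthogonal projections $\Pi_{\mathbf r,l}$, for $l=2,\dots,d$. Fix $l$ and the offsets $r_2-a,\dots,r_{d-1}-a$. As $a$ varies, $r_l$ moves in steps of at least $g$, so these projections have orthogonal ranges.

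An orthonormal basis of the sum of these ranges satisfies $\sum_\phi\phi(x)^2\le CK2^J\le Cm$. By (F2), w.h.p. $P_mF^2\le K(\log K)^{-1/2}\|F\|_2^2$ on all of these sums. By duality,

$$\sum_a\|\Pi_{\mathbf r,l}\pi\|_2^2\le CK(\log K)^{-1/2}$$

for every $(v',I)$. Averaged over levels and shapes, the fraction of blocks that are not flat is therefore $O((\log K)^{-1/4})$.

Set $t_R=\lfloor e_R/\epsilon\rfloor$ for good flat blocks, and $t_R=0$ for the others. Let $U_a=\epsilon\sum_Rt_R/(M2^J)$, where the sum is over all blocks of level $a$. By the last estimate and (10), $U_a\ge U-2\epsilon$ at all but an $o(1)$ fraction of the levels.

**Gaussian approximation.** Define

$$Z_a=\sum_{R:t_R\ge1}\ \max_{F\in\mathcal A_{t_R}}\langle v',F\rangle,\qquad Y=M2^J\sqrt{kn_0/\epsilon}.$$

Condition on $\mathcal G_a$, and consider a block in this sum. The functional $F\mapsto k^{-1/2}\sum_{i\in I}v'_iF(x_i)$ on $\mathcal W_R$ is a sum of independent centered terms of size $O(k^{-1/2})$, in a fixed dimension. By flatness, its covariance differs by $o(1)$ from that of $\sqrt{e_R}\,W$ on the rescaled block. The points outside $I$ add a fixed shift.

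Truncate the normalized maximum at a large constant. It becomes a bounded Lipschitz function, uniformly in the shift, so the central limit theorem applies uniformly. Anderson's inequality then removes the shift. By (13), the block contributes at least $(c_*-3\epsilon)\sqrt{ke_Rt_Rn_0}$ in expectation. Combining this with (14) and the Cauchy–Schwarz inequality,

$$\mathrm E[Z_a\mid\mathcal G_a]\ge(c_*-3\epsilon)U_aY,\qquad Z_a\le(1+\epsilon)N_s(v')\sqrt{U_a}\,Y.$$

Apply (11) with $z=\epsilon Y$ and $\Lambda^2\le4^dM$. The bound is $C^Ke^{-cmK/L}$, which beats $e^{C_2m}$ when $c_1$ is small. So, w.h.p., every $(v',I)$ has a level that does not fail and has $U_a\ge U-2\epsilon$. At that level,

$$(c_*-3\epsilon)U_a-\epsilon\le(1+C\epsilon)\sqrt{U_a}.$$

Hence $U\le c_*^{-2}+O(\epsilon)$. Rounding changed $\sqrt U$ by at most $\epsilon$, which concludes the proof. ∎

## C. Proof of Proposition 4

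Let $A\to\infty$ so slowly that $A\le\log m$ and $\rho(s_*/A)\to1$. Let $\mathcal I=[s_*/A,\bar s]$, and let $\mathcal J$ contain the other sizes.

By (2), $b_{\mathcal J}(t)\le o(1)\sqrt t$ uniformly for $t\ge1$. Lemma 3 with $t=1$ therefore gives $e^{o(m)}$ deterministic functions that, w.h.p., approximate all of $\mathcal K_B(\mathcal J)$ within $o(1)$ in $L_1(\nu)$. By (5), w.h.p. we also have

$$|\nu(h-h')^2-P(h-h')^2|\le\gamma_m\to0$$

for all trees $h,h'$ of size at most $\bar s$. Fix points with these two properties.

**The sizes in $\mathcal I$.** Let $j\in\mathcal I$, and replace $\mathcal T_j$ by a $\delta$-net in $L_2(\nu)$. By Dudley's bound, this changes $\mathrm E\sup_h\langle\xi,h\rangle$ by at most $C\delta\sqrt{jm\log(2/\delta)}$.

Next, replace the groups of $\xi$ one at a time by Gaussian groups with the same covariance, following Chatterjee (2005). Use the soft maximum $\lambda^{-1}\log\sum_he^{\lambda z_h}$ with $\lambda\le1$. Its third derivative in a direction $z'$ is at most $8\lambda^2$ times the Gibbs average of $|z'_h|^3$.

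Write $\langle\cdot\rangle_0$ for the Gibbs average with the current group omitted. At position $t\in[0,1]$ along the Taylor segment, Jensen's inequality bounds the Gibbs average of $|z'|^3$ by

$$\langle|z'|^3e^{\lambda tz'}\rangle_0\,\langle e^{-\lambda tz'}\rangle_0.$$

This has bounded expectation, because $z'$ is independent of $\langle\cdot\rangle_0$ and its coordinates are bounded or Gaussian with bounded variance. The total replacement error is thus at most $C(m\lambda^2+j\log(2/\delta)/\lambda)$. For $\lambda=(j/m)^{1/3}$, this is $o(\sqrt{jm})$.

The increments of the Gaussian process are dominated by those of $\tau\sqrt m\,(W(h)+\sqrt{\gamma_m}\,g_h)$, where the $g_h$ are independent standard Gaussians. Apply the Sudakov–Fernique inequality and let $\delta\to0$. Uniformly in $j\in\mathcal I$ and in $\xi$,

$$\mathrm E\sup_{h\in\mathcal T_j}\langle\xi,h\rangle\le(c_*\tau+o(1))\sqrt{jm}.$$

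By (F1), a deviation of $z\sqrt{jm}$ has probability at most $Ce^{-cz^2j}$. Since $\rho\ge1-o(1)$ on $\mathcal I$, a union bound over $j$ gives

$$\mathrm E\sup_{f\in\mathcal K_B(\mathcal I)}\langle\xi,f\rangle\le(c_*\tau B+o(1))m.\tag{15}$$

**Adding the other sizes.** Let $r$ be a large constant and $T=r^\kappa$, where $p/(p-1)<\kappa<2$. By (7), $\mathcal K_B(\mathcal I)$ has an $r$-net in $L_p(\nu)$ of size $e^{Cm/r^2}$.

Up to an $o(1)$ error in $L_1(\nu)$, every $f\in\mathcal K_B$ is thus of the form $e+\psi$. Here $e$ is the $\mathcal I$ part of $f$ minus its net element, so $\|e\|_{L_p(\nu)}\le r$. The function $\psi$ is the sum of that net element and the approximant of the $\mathcal J$ part.

There are $e^{Cm/r^2}$ choices for this pair of approximants. For each, the functions $G=e+[\psi]_T$ form a translate of a subset of $\mathcal K_B(\mathcal I)$. Since $\xi$ is centered, (15) applies to them. Apply (F1) to each such set, intersected with each $L_2(\nu)$ ball of integer radius at most $T+r+1$. With probability at least $1-e^{-m/r^2}$, all these functions satisfy

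$$\tfrac1m\langle\xi,G\rangle\le c_*\tau B+o(1)+C(1+\|G\|_{L_2(\nu)})/r.\tag{16}$$

Assume $\epsilon\le1/2$, and put $F=[e+\psi]_T$ and $e'=|e|1_{|e|>\epsilon T}$. We always have $|G-F|\le|e|$. If $|e|\le\epsilon T$ and $G\ne F$, then $|F|\ge T/2$. Hence

$$|G-F|\le e'+2\epsilon|F|.$$

As $r\to\infty$, the choice of $T$ gives

$$\nu e'\le\frac{r^p}{(\epsilon T)^{p-1}}\to0,\qquad \|e'\|_{L_2(\nu)}=o(r),\qquad \|F\|_{L_2(\nu)}\le\sqrt{T\,\nu|F|}\le o(r)(1+\nu|F|).$$

For a large fixed $r$, (16) therefore implies $\frac1m\langle\xi,F\rangle\le c_*\tau B+C\epsilon(1+\nu|F|)$. Finally, $\nu|F-[f]_T|=o(1)$. Rescaling $\epsilon$ concludes the proof. ∎

## D. Proof of Theorem 5

Let $L=\lceil\log^2J\rceil$ and $N=\lceil J/L\rceil$. For $0\le i\le N$, let $\mathsf E^l_i$ average coordinate $l$ over dyadic intervals of length $2^{-iL}$. Put $\Delta^l_0=\mathsf E^l_0$ and $\Delta^l_i=\mathsf E^l_i-\mathsf E^l_{i-1}$.

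We may replace $g$ by $\mathsf E^1_N\cdots\mathsf E^d_Ng$. This moves it by at most $\delta$ and preserves the hypotheses. For $\alpha\in\{0,\dots,N\}^l$, define

$$g^\alpha=\Delta^1_{\alpha_1}\cdots\Delta^l_{\alpha_l}g,\qquad Q_l(g)=\sum_\alpha\|g^\alpha\|_4^4,$$

so that $Q_0(g)=\|g\|_4^4$. For fixed $l$, the $g^\alpha$ are orthogonal and bounded by $2^l\|g\|_\infty$.

Call a partition *small* if it has $\exp(2^J(\log J)^{O(1)})$ classes. We prove, for $l=d,d-1,\dots,0$, that some small partition has $Q_l(g-g')\to0$ uniformly within classes. The case $l=0$ is the theorem.

Let $\Pi$ be the orthogonal projection onto $V_J$. This space has a basis of tensor Haar functions whose dyadic resolutions sum to at most $J$. We normalize them to take the values $\pm1$ on their supports.

### D.1. The case $l=d$

Round the Haar coefficients of $\Pi g$ toward zero to multiples of $\tau=L^{-d-1}$. The supports have volume at least $2^{-J}$, so the resulting integer vector has squared $\ell_2$ norm at most $2^J/\tau^2$. The same bound holds for its $\ell_1$ norm. By (F4), this rounding defines a small partition.

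Let $D=g-g'$ for two members of a class. At each point, at most $L^d$ Haar functions contribute to $(\Pi D)^\alpha$, so $|(\Pi D)^\alpha|\le2/L$. The functions $(D-\Pi D)^\alpha$ are then bounded, and their squared norms sum to at most $4\delta^2$. Thus $Q_d(D)\le C(L^{-2}+\delta^2)\to0$.

### D.2. From $l$ to $l-1$: recording conditional laws

In each existing class, subtract a fixed member and multiply by $2^{-d-1}$. We may then assume that $|g|\le2^{-d}$ and that $Q_l(g)\to0$ uniformly. From now on $\alpha\in\{0,\dots,N\}^{l-1}$, and $\mathsf E_i,\Delta_i$ act on coordinate $l$.

For $i<N$ and integers $1\le\lambda\le\log J$, define

$$\psi_{\alpha,i,\lambda}(g)=\mathsf E_i\exp\big(\lambda[g^\alpha-\mathsf E_{i+1}g^\alpha]_2\big).$$

We claim that the functions $\psi_{\alpha,i,\lambda}(\Pi g)$ can be recorded cheaply.

The function $F=(I-\mathsf E_{i+1})(\Pi g)^\alpha$ involves only Haar functions with resolution greater than $(i+1)L$ in coordinate $l$. Their total resolution in the other coordinates is at most $J-(i+1)L$. Form a *slice* of $F$ by fixing the relative position of $x_l$ in its interval of length $2^{-iL}$. All slices lie in one linear space, of dimension at most

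$$n=C2^{iL}\,2^{J-(i+1)L}J^d=C2^{J-L}J^d.$$

Composing this space with a monotone function bounded by $J^2$ gives a class with $L_2$ entropy $O(n\log(J/\gamma))$ at scale $\gamma$ (Haussler, 1995). The function $\psi_{\alpha,i,\lambda}(\Pi g)$ is an average of members of this class. By sampling, it is within $\gamma$ of an average of $\lceil J^4/\gamma^2\rceil$ of them.

Recording all these functions to accuracy $J^{-d}$ thus costs entropy $2^{J-L}J^{O(1)}\le2^J$. Refine the partition accordingly, and let $g,g'$ share a class. For each fixed $\lambda$,

$$\sum_{\alpha,i}\|\psi_{\alpha,i,\lambda}(\Pi g)-\psi_{\alpha,i,\lambda}(\Pi g')\|_2^2\to0.\tag{17}$$

Put $e=g-\Pi g$. Pointwise,

$$\big|\mathsf E_ie^{\lambda(g^\alpha-\mathsf E_ig^\alpha)}-\psi_{\alpha,i,\lambda}(\Pi g)\big|\le C_\lambda\,\mathsf E_i\max_k|\Delta_kg^\alpha|+C_\lambda\,\mathsf E_i\max_k|\mathsf E_ke^\alpha|.\tag{18}$$

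Take the maximum over $i$ and apply Doob's inequality. For the first term on the right, the fourth moments sum over $\alpha$ to $O_\lambda(Q_l(g))$. For the second term, the second moments sum to $O_\lambda(\delta^2)$.

Let $D=g-g'$. For each $\alpha$, define

$$D_i=\mathsf E_iD^\alpha,\qquad U_i=\tfrac1\lambda\log\mathsf E_ie^{\lambda g^\alpha},\qquad U'_i=\tfrac1\lambda\log\mathsf E_ie^{\lambda g'^\alpha}.$$

For $\tau>0$, let $\mathcal B_\alpha$ be the set where, for some $i$, either $|U_i-U'_i-D_i|$ or $|\Delta_iD^\alpha|$ exceeds $\tau/10$. The logarithm is Lipschitz on $[e^{-2\lambda},e^{2\lambda}]$. Hence (17), (18) and $Q_l(D)\to0$ give

$$\sum_\alpha P(\mathcal B_\alpha)\to0\qquad\text{for fixed }\lambda,\tau.\tag{19}$$

### D.3. From $l$ to $l-1$: a stopping argument

The martingale $D_i$ is now close to the difference of two bounded processes that are nearly non-increasing. We show that this leaves it no room to fluctuate.

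Fix $0<\tau<\kappa<1$. Let $T_0$ be the first $i$ with $|D_i|\ge\kappa$, and let $T_{k+1}$ be the first $i>T_k$ with $|D_i-D_{T_k}|\ge\tau$. These times are infinite when no such index exists. Put $\pi_\alpha=P(T_0\le N)$. Doob's inequality and orthogonality give $\sum_\alpha\pi_\alpha\le\kappa^{-2}$.

Let $M=\lceil7/\tau\rceil$. The processes $e^{\lambda U_i}$ and $e^{\lambda U'_i}$ are positive martingales. So, outside a set of measure $2Me^{-\lambda\tau/10}\pi_\alpha$, neither $U$ nor $U'$ increases by more than $\tau/10$ over any completed interval $[T_k,T_{k+1}]$ with $k<M$.

Outside $\mathcal B_\alpha$, their increments over such an interval differ by at least $0.8\tau$. Away from both exceptional sets, each completed interval therefore decreases $U+U'$ by at least $0.6\tau$. Since $U+U'\in[-2,2]$, we have $T_M=\infty$ there, and so $D^\alpha=D_{T_M\wedge N}$. We also have $|D_{T_0\wedge N}|\le2\kappa$ there.

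Each stopped increment of $D_i$ vanishes unless $T_0\le N$. It is at most $2\tau$ outside $\mathcal B_\alpha$, and at most $4$ everywhere. By orthogonality of martingale increments,

$$\|D_{T_M\wedge N}-D_{T_0\wedge N}\|_2^2\le M\big(4\tau^2\pi_\alpha+16P(\mathcal B_\alpha)\big).$$

Chebyshev's inequality and (19) now give

$$\sum_\alpha P(|D^\alpha|>3\kappa)\le\kappa^{-2}\big(2Me^{-\lambda\tau/10}+4M\tau^2/\kappa^2\big)+o(1).$$

Let $J\to\infty$, then $\lambda\to\infty$, and then $\tau\to0$. The left side tends to zero for every $\kappa$, uniformly within classes. Finally,

$$Q_{l-1}(D)\le9\kappa^2\|D\|_2^2+16\sum_\alpha P(|D^\alpha|>3\kappa).$$

Since $\kappa$ is arbitrary, $Q_{l-1}(D)\to0$, which completes the induction. ∎
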